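# Variables, Arity and Order in Fagin's Theorem for Semiring Turing Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Badia, Droste, Eiter, Kiesel, Noguera and Paul showed that weighted existential second-order logic captures $\mathrm{NP}_\infty(\mathcal R)$, the class of functions computed by polynomial-time Semiring Turing Machines. Their result holds on ordered structures, and on all finite structures if $\mathcal R$ is commutative and idempotent. We sharpen both statements, for the logic whose only second-order quantifiers are leading sums over relations.

First, let $\mathcal R$ be any semiring and $a\ge1$ a real number. Every machine running in time $n^{a+o(1)}$ on ordered $n$-element structures, with input relations of arity at most $\lfloor a\rfloor+2$, is described by a sentence with $\lfloor a\rfloor+2$ first-order variables and quantified relations of arity at most $\lfloor a\rfloor+1$. For a suitable vocabulary of arity $\lfloor a\rfloor+1$, the number of variables is optimal over every commutative semiring, and the arity is optimal over every commutative semiring that is not a ring. Second, over a commutative semiring, the logic captures $\mathrm{NP}_\infty(\mathcal R)$ on unordered structures if and only if the semiring is idempotent.

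## 1 Introduction

**Background and Motivation.** Fagin's theorem [8] identifies NP with existential second-order logic. Its quantitative versions replace acceptance by a sum of weights over all computation paths. A very general model of this kind is the Semiring Turing Machine (SRTM) of Eiter and Kiesel [7], whose weights may come from the input as well as from the program.

Badia et al. [3] revised this model and proved a Fagin theorem for it. For every semiring $\mathcal R$, the logic $\mathrm{wESO}[\mathcal R]$ captures the polynomial-time class $\mathrm{NP}_\infty(\mathcal R)$ on ordered structures. If $\mathcal R$ is commutative and idempotent, the order can be dropped [3, Theorem 12 and Remark 13].

Two questions remain. The first concerns the logical cost of a given running time. The proof in [3] quantifies the whole space-time table of a run, so time $n^k$ costs relations of arity $2k$ and several $k$-tuples of variables. A more economical description must still represent each run exactly once, multiply its weights in the right order, and find those weights in the input. The second question is whether idempotence is really needed when there is no order.

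**Our contribution.** We prove the following results for $\mathrm{wESO}$ as given in Definition 3.

- Over every semiring and for every $k\ge2$, time $O(n^{k-\varepsilon})$ on ordered structures of arity at most $k+1$ needs only $k+1$ variables and quantified relations of arity $k$ (Theorem 5). The machine may have several tapes, and the semiring need not be commutative.
- These bounds fail for time $n^{k+o(1)}$, on structures with one relation of arity $k+1$. The variable bound fails over every commutative semiring, and the arity bound over every commutative semiring that is not a ring (Theorem 6).
- Over a commutative semiring, $\mathrm{wESO}$ captures $\mathrm{NP}_\infty(\mathcal R)$ without an order exactly when $\mathcal R$ is idempotent. A single polynomial-time graph property is undefinable in all other cases (Theorem 8).

**Related Work.** Logical characterizations of counting classes go back to Saluja et al. [20] and were developed further by Arenas et al. [2]. A Fagin theorem over arbitrary semirings, without weights in the input, is proved in [4]. Barlag et al. [5] treat decision problems in a different machine model over semirings.

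The closest earlier bounds concern the Boolean semiring. Kopczyński and Tan [15] describe nondeterministic time $O(n^k)$ by relational sentences with $2k+1$ variables, and time $O(n^{k+1/2})$ with $2k+2$ variables. These are the best published bounds we know of. Theorem 5 gives $k+2$ variables in both cases, over every semiring. Lynch [18] obtains arity $k$ for time $O(n^k)$, without our bound on variables. Grandjean and Olive [10] match $k$ variables with nondeterministic random-access time $O(n^k)$, using quantified function symbols, which $\mathrm{wESO}$ does not have. Sources of individual proof ideas are credited where we use them.

## 2 Technical Preliminaries

We write $[n]=\{0,\dots,n-1\}$. Logarithms are to base 2.

**Definition 1 (Semiring).** A semiring $\mathcal R=(R,+,\cdot,0,1)$ consists of a commutative monoid $(R,+,0)$ and a monoid $(R,\cdot,1)$ such that multiplication distributes over addition on both sides, $0$ is absorbing, and $0\ne1$. It is *commutative* if its multiplication is, and *idempotent* if $1+1=1$. The Boolean semiring is denoted by $\mathbb B$.

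A *vocabulary* $\mu=\{S_1,\dots,S_s\}$ consists of Boolean and weighted relation symbols. Its arity is the largest arity of a symbol. A $\mu$-structure $\mathfrak A$ has a finite nonempty universe $A$. It interprets an $r$-ary symbol by a subset of $A^r$ if the symbol is Boolean, and by a map $A^r\to R$ if it is weighted.

We identify the universe of an *ordered* structure with $[n]$, and put
$$\mathrm{enc}(\mathfrak A)=\mathtt 0^n\mathtt 1\;\mathrm{enc}(S_1)\cdots\mathrm{enc}(S_s).$$
Here $\mathrm{enc}(S_i)$ lists the entries of $S_i$ in lexicographic order, as letters $\mathtt0,\mathtt1$ or as semiring values. We call $\mathtt 0^n\mathtt 1$ *block* $0$ and $\mathrm{enc}(S_i)$ *block* $i$.

**Definition 2 (SRTM, after [3]).** An SRTM $M$ is a nondeterministic Turing machine in which each cell holds a rewritable symbol and a read-only element of $R$. The input begins in cell $0$. An input letter $\sigma$ is stored as $(\sigma,0)$, and an input value $r\in R$ as $(\mathcal X,r)$. All other cells hold $(\sqcup,0)$.

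Each of the finitely many transitions is labelled by an element of $R$ or by $\mathcal X$. Its *weight* is that element or, respectively, the value under the head. The output $\|M\|(w)$ is the sum, over all maximal runs on $w$, of the product of their weights in temporal order. The class $\mathrm{NP}_\infty(\mathcal R)$ consists of the output functions of machines whose runs have polynomially bounded length.

In our upper bound we also allow two-way infinite tapes, stationary heads, and any fixed number of further work tapes holding symbols only. The machines in our lower bounds have a single tape. On encodings of structures, time is measured in the size $n$ of the universe.

**Definition 3 (Weighted existential second-order logic).** Boolean formulas $\beta$ and weighted first-order formulas $\varphi$ are given by
$$\beta::= x=y\mid x<y\mid S(\bar x)\mid X(\bar x)\mid\neg\beta\mid\beta\vee\beta\mid\exists x\,\beta,$$
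$$\varphi::=\beta\mid r\mid W(\bar x)\mid\varphi\oplus\varphi\mid\varphi\otimes\varphi\mid{\textstyle\bigoplus}x\,\varphi\mid{\textstyle\bigotimes}x\,\varphi .$$
Here $S$ is a Boolean symbol, $W$ a weighted symbol, $X$ a relation variable, and $r\in R$. The sentences of $\mathrm{wESO}[\mathcal R]$ have the form $\bigoplus X_1\cdots\bigoplus X_l\,\varphi$.

A Boolean formula has value $1$ if true and $0$ if false. The weighted connectives and quantifiers denote sums and products in $\mathcal R$. Products over the universe are taken in increasing order, and $\bigoplus X$ ranges over all ordinary relations of the arity of $X$. The value of $\Phi$ on $\mathfrak A$ is $[\![\Phi]\!](\mathfrak A)$.

The fragment $\mathrm{wESO}[\mathcal R](v,k)$ consists of the sentences with at most $v$ distinct first-order variables, which may be requantified, and with relation variables of arity at most $k$.

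Every sentence defines a function in $\mathrm{NP}_\infty(\mathcal R)$ [3, proof of Theorem 12]: a machine evaluates Boolean formulas deterministically, branches on sums, and evaluates the factors of a product one after another.

**Remark 4.** Definition 3 is the logic of [4] with the weighted atoms of [3] added. The wording of [3, Definition 10] also mentions a Boolean quantifier $\exists X$. With that quantifier, the capturing theorem over $\mathbb N$ would put the characteristic function of every NP language in #P, and hence imply $\mathrm{NP}=\mathrm{UP}$. We therefore exclude it. This makes Theorem 5 stronger, while Theorems 6 and 8 are statements about the logic without $\exists X$.

## 3 A Fagin Theorem with Few Variables

Our main result is the following. Its proof is in Appendix A.1.

**Theorem 5.** *Let $\mathcal R$ be any semiring, $k\ge2$ an integer, $\varepsilon>0$, and $\mu$ a vocabulary of arity at most $k+1$. Let $M$ be an SRTM, possibly with several tapes, that runs in time $O(n^{k-\varepsilon})$ on ordered $\mu$-structures. Then there is a sentence $\Phi\in\mathrm{wESO}[\mathcal R](k+1,k)$ such that*
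$$[\![\Phi]\!](\mathfrak A)=\|M\|(\mathrm{enc}(\mathfrak A))$$
*for every ordered $\mu$-structure $\mathfrak A$.*

Every vocabulary and every polynomial-time machine meet the hypotheses for some $k$. Thus Theorem 5, together with the evaluation procedure above, implies the ordered Fagin theorem of [3].

The proof has two steps. In the first, we work on a universe $[b]$ and write times and tape positions with $m$ digits. We never store a whole time together with a whole position. During $b^j$ consecutive steps a head visits at most $b^j$ consecutive cells, so the last $j$ digits of its position identify the cell. We can therefore turn a time into the corresponding position by overwriting one digit after another. This lets us check the tape contents and retrieve input weights with $m+3$ variables.

In the second step, we take $b\approx n^{1/L}$ for a large constant $L$ and store $L$ digits in each element of $[n]$. One spare variable suffices to move digits between $k$ such elements. The few extra digits needed in the first step then cost only $O(k/L)$ in the exponent of the running time.

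Using the locality of head motion at all time scales is familiar from oblivious simulation [19]. Overwriting an address digit by digit is familiar from routing on butterfly networks [17]. Kopczyński and Tan [15, Theorem 4.1] split one variable into two digits.

## 4 On the Optimality of the Bounds

The exponent $k$ in Theorem 5 cannot be increased. The proof is in Appendix A.2.

**Theorem 6.** *Let $\mathcal R$ be a commutative semiring, let $k\ge1$, and let $\mu$ consist of one Boolean symbol of arity $k+1$. There are $\{0,1\}$-valued functions $f_1,f_2$ on ordered $\mu$-structures, computed by deterministic one-tape SRTMs in time $n^{k+o(1)}$, with the following properties.*

1. *No $\mathrm{wESO}[\mathcal R]$ sentence with $k+1$ first-order variables defines $f_1$, whatever the arities of its relation variables.*
2. *If $\mathcal R$ is not a ring, no $\mathrm{wESO}[\mathcal R]$ sentence with relation variables of arity at most $k$ defines $f_2$, whatever its number of first-order variables.*

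Both machines inspect only an initial part of the input relation. Part 1 uses the rank method from communication complexity [16]. Part 2 adapts Ajtai's parity argument [1].

Applying Theorem 5 with $k=\lfloor a\rfloor+1$ and Theorem 6 with $k=\lfloor a\rfloor$ gives exact bounds.

**Corollary 7.** *Let $a\ge1$ be real. Consider the functions computed by SRTMs over $\mathcal R$ in time $n^{a+o(1)}$ on ordered structures, over all vocabularies of arity at most $\lfloor a\rfloor+2$. All of them are definable in*
$$\mathrm{wESO}[\mathcal R](\lfloor a\rfloor+2,\ \lfloor a\rfloor+1).$$
*If $\mathcal R$ is commutative, the first bound cannot be lowered, even if the second is dropped. If moreover $\mathcal R$ is not a ring, the second cannot be lowered, even if the first is dropped.*

For example, both bounds are exact over $\mathbb B$, over $\mathbb N$, over the nonnegative reals, and over the tropical semiring.

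## 5 On Unordered Structures

Let $\mathcal R$ be commutative, so that sentences without $<$ have a value on unordered structures. A function $f$ on such structures belongs to $\mathrm{NP}_\infty(\mathcal R)$ if some polynomial-time SRTM outputs $f(\mathfrak A)$ on the encoding of every ordering of $\mathfrak A$. We say that $\mathrm{wESO}[\mathcal R]$ *captures $\mathrm{NP}_\infty(\mathcal R)$ on all finite structures* if, in each vocabulary, these are exactly the functions defined by sentences without $<$.

Let $\mathcal Q$ be the class of graphs that have even clique number and at most $\log n$ non-isolated vertices, where $n$ is the number of vertices. It is decidable in polynomial time, by trying all sets of non-isolated vertices.

**Theorem 8.** *For a commutative semiring $\mathcal R$, the following are equivalent.*

1. *$\mathcal R$ is idempotent.*
2. *$\mathrm{wESO}[\mathcal R]$ captures $\mathrm{NP}_\infty(\mathcal R)$ on all finite structures.*
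3. *Some $\mathrm{wESO}[\mathcal R]$ sentence without $<$ defines the characteristic function of $\mathcal Q$.*

*If these hold, then Theorem 5 holds on unordered structures, with the same bounds, for machines whose output does not depend on the ordering.*

The implication from 1 to 2 is due to [3, 4]. The converse is the new part, and is proved in Appendix A.3. We show that a sentence defining $\mathcal Q$ forces every prime to be invertible in the subsemiring generated by its constants. We then show that a finitely generated commutative semiring with this property is idempotent.

## 6 Conclusion

Over commutative semirings, Corollary 7 determines how many variables are needed to describe time $n^{a+o(1)}$, and Theorem 8 determines when the order can be omitted. The upper bound of Theorem 5 needs no assumption on the semiring.

We do not claim that a fixed fragment equals a fixed time class. Over $\mathbb N$ it cannot, since the one-variable sentence $\bigotimes x\cdots\bigotimes x\,2$ with $j$ quantifiers has value $2^{n^j}$.

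**Outlook.** For $k\ge2$, we do not know whether $k+1$ variables suffice for time exactly $O(n^k)$. We also leave open whether the arity bound is optimal over all commutative rings, and whether the bounds remain optimal for large $a$ on a fixed vocabulary such as graphs.

## References

1. M. Ajtai. $\Sigma^1_1$-formulae on finite structures. *Ann. Pure Appl. Logic* 24, 1983.
2. M. Arenas, M. Muñoz, C. Riveros. Descriptive complexity for counting complexity classes. *Log. Methods Comput. Sci.* 16(1), 2020.
3. G. Badia, M. Droste, T. Eiter, R. Kiesel, C. Noguera, E. Paul. Fagin's theorem for semiring Turing machines. arXiv:2507.18375.
4. G. Badia, M. Droste, C. Noguera, E. Paul. Logical characterizations of weighted complexity classes. *MFCS*, 2024. arXiv:2404.17784.
5. T. Barlag et al. Logical approaches to non-deterministic polynomial time over semirings. arXiv:2509.26214.
6. J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
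7. T. Eiter, R. Kiesel. Semiring reasoning frameworks in AI and their computational complexity. *J. Artif. Intell. Res.* 77, 2023.
8. R. Fagin. Generalized first-order spectra and polynomial-time recognizable sets. In *Complexity of Computation*, 1974.
9. E. Grädel, W. Pakusa. Rank logic is dead, long live rank logic! *J. Symb. Log.* 84, 2019.
10. E. Grandjean, F. Olive. Graph properties checkable in linear time in the number of vertices. *J. Comput. Syst. Sci.* 68, 2004.
11. J. Håstad. On the correlation of parity and small-depth circuits. *SIAM J. Comput.* 43, 2014.
12. L. Hella. Logical hierarchies in PTIME. *Inf. Comput.* 129, 1996.
13. V. Kala, M. Korbelář. Idempotence of finitely generated commutative semifields. arXiv:1910.02457.
14. T. Kepka, M. Korbelář. Notes on additively divisible commutative semirings. arXiv:1401.2836.
15. E. Kopczyński, T. Tan. On the variable hierarchy of first-order spectra. *ACM Trans. Comput. Log.* 16(2), 2015.
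16. E. Kushilevitz, N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.
17. F. T. Leighton. *Introduction to Parallel Algorithms and Architectures*. Morgan Kaufmann, 1992.
18. J. F. Lynch. Complexity classes and theories of finite models. *Math. Systems Theory* 15, 1982.
19. N. Pippenger, M. J. Fischer. Relations among complexity measures. *J. ACM* 26, 1979.
20. S. Saluja, K. V. Subrahmanyam, M. N. Thakur. Descriptive complexity of #P functions. *J. Comput. Syst. Sci.* 50, 1995.

## A Appendix: Full Proofs

### A.1 Proof of Theorem 5

We use two standard ways of saving variables.

*Renaming.* Replacing the free variables of a formula by distinct variables from the same stock needs no new names, because the replacement extends to a permutation of the stock.

*Reassignment.* Suppose that a Boolean formula $\gamma$ holds for at most one value of $y$, given the other variables, and that $y$ is not free in $\varphi$. Then
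$${\textstyle\bigoplus}y\,\bigl(\gamma\otimes{\textstyle\bigoplus}x\,(x=y\otimes\varphi)\bigr)$$
evaluates $\varphi$ with $x$ reassigned to that value, and gives $0$ if there is none. For Boolean $\varphi$ we use $\exists$ and $\wedge$ instead.

On an ordered universe, each fixed number and the maximum are definable with two variables, and the successor relation with three.

#### Step 1: time $b^m$ with $m+3$ variables

Fix $m\ge1$ and work on the ordered universe $[b]$, where $b\ge2$. The formulas of this step do not depend on $b$. We identify $u=(u_{m-1},\dots,u_0)$ with $\sum_ju_jb^j\in[b^m]$, and write $u[j{\leftarrow}d]$ for $u$ with digit $j$ replaced by $d$. A first-order formula is *small* if it uses only $u_0,\dots,u_{m-1}$ and three further variables. A map from $[b^m]$ to a fixed finite set is *given by small formulas* if each of its fibres is defined by a small Boolean formula.

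A *walk* is a map $p:[b^m]\to\mathbb Z$ with $p(0)=0$ and $|p(t+1)-p(t)|\le1$. Let $\bar p(t)\in[b^m]$ be the residue of $p(t)$ modulo $b^m$. We *present* $p$ by $(m+1)$-ary relations $P_0,\dots,P_{m-1}$, where $P_i(t,e)$ means that digit $i$ of $\bar p(t)$ is $e$.

**Lemma 9.**

(a) *If the increments of a walk are given by small formulas, then some small Boolean sentence is satisfied by exactly one choice of $P_0,\dots,P_{m-1}$, namely the presentation of that walk.*

(b) *Given the presentation of $p$ and a small formula $\varphi(u)$, there are small formulas with the values*
$$(p^*\varphi)(t)=\varphi(\bar p(t)),\qquad (p_*\varphi)(q)=\sum_{t:\ \bar p(t)=q}\varphi(t).$$
*For Boolean $\varphi$ there are also Boolean versions, with disjunction in place of the sum.*

(c) *Let $\mathrm{rd},\mathrm{wr},\mathrm{in}$ be maps from $[b^m]$ to a finite alphabet, given by small formulas. Given the presentation of $p$, a small Boolean sentence expresses the following. For every $t$, if $t'$ is the last time before $t$ with $p(t')=p(t)$, then $\mathrm{rd}(t)=\mathrm{wr}(t')$; and if there is no such time, then $\mathrm{rd}(t)=\mathrm{in}(\bar p(t))$.*

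*Proof.* (a) The sentence says that each $P_i$ is the graph of a function of $t$ that vanishes at $0$, and it prescribes $P_i(t+1,e)$ for $t<b^m-1$. If the increment is $+1$, digit $i$ rises by one modulo $b$ when all lower digits of $\bar p(t)$ equal $b-1$, and is otherwise unchanged. The increment $-1$ is symmetric, and the increment $0$ changes nothing.

These conditions use the digits of $t$, two variables for digit values, and one for the successor relation. To refer to $t+1$, distinguish cases by the number of trailing digits $b-1$ of $t$, and reassign the affected digits one at a time. Uniqueness follows by induction on $t$.

For (b) and (c) we build a forest. For $0\le j\le m$, let $\pi_j(t)\in[b]^m$ take its digits $m-1,\dots,j$ from $t$ and its digits $j-1,\dots,0$ from $\bar p(t)$. Thus $\pi_0(t)=t$ and $\pi_m(t)=\bar p(t)$. We have
$$\pi_j(t)=\pi_j(t')\iff\lfloor t/b^j\rfloor=\lfloor t'/b^j\rfloor\ \text{ and }\ p(t)=p(t').\tag{1}$$
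Indeed, the left side gives $|p(t)-p(t')|\le|t-t'|<b^j$ and $p(t)\equiv p(t')\pmod{b^j}$. The converse is immediate.

The nodes of level $j$ are the tuples $\pi_j(t)$. For $j<m$, the parent of $\pi_j(t)$ is $\pi_{j+1}(t)$, which is well defined by (1). The leaves are the times. The roots correspond to the visited cells, and the leaves below a root are the visits to its cell.

A node of level $j$ can differ from its parent only in digit $j$. Its digit $j$ is digit $j$ of every time below it, and all times below the parent share their higher digits. Hence ordering siblings of level $j$ by digit $j$ orders the leaves of each tree by time.

For $j\le i<m$, let $P_i^j(u,e)$ say that $u=\pi_j(t)$ for some $t$ such that digit $i$ of $\bar p(t)$ is $e$. In particular, $P_j^j(u,d)$ says that $u$ is a node of level $j$ with parent $u[j{\leftarrow}d]$. Therefore
$$C_j(u,z):=P_j^j(u[j{\leftarrow}z],u_j)$$
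says that $u[j{\leftarrow}z]$ is a node of level $j$ with parent $u$. These predicates are defined recursively by
$$P_i^0=P_i,\qquad P_i^{j+1}(u,e)=\exists z\,\bigl(C_j(u,z)\wedge P_i^j(u[j{\leftarrow}z],e)\bigr).$$
Every substitution here is a renaming, so all the formulas are small.

(b) Put $\varphi_m=\psi_0=\varphi$ and
$$\varphi_j(u)={\textstyle\bigoplus}d\,\bigl(P_j^j(u,d)\otimes\varphi_{j+1}(u[j{\leftarrow}d])\bigr),$$
$$\psi_{j+1}(u)={\textstyle\bigoplus}z\,\bigl(C_j(u,z)\otimes\psi_j(u[j{\leftarrow}z])\bigr).$$
At a node of level $j$, the formula $\varphi_j$ gives the value of $\varphi$ at the root above it, and $\psi_j$ gives the sum of $\varphi$ over the leaves below it. Also, $\psi_m$ vanishes on tuples that are not roots. Take $p^*\varphi=\varphi_0$ and $p_*\varphi=\psi_m$. The Boolean versions use $\exists$ and $\wedge$.

(c) For a letter $\sigma$, let $F_\sigma^j(u)$ say that $u$ is a node of level $j$ whose first leaf $t$ has $\mathrm{rd}(t)=\sigma$. The formula $F_\sigma^0$ is given, and
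$$F_\sigma^{j+1}(u)=\exists z\,\bigl(C_j(u,z)\wedge\forall z'(z'<z\to\neg C_j(u,z'))\wedge F_\sigma^j(u[j{\leftarrow}z])\bigr).$$
Define $G_\sigma^j$ in the same way for the last leaf and $\mathrm{wr}$.

Our sentence requires $F_\sigma^m(u)\to\mathrm{in}(u)=\sigma$ for all $u$ and $\sigma$. For all $j<m$, $u$ and $\sigma$, it also requires
$$G_\sigma^j(u[j{\leftarrow}z])\leftrightarrow F_\sigma^j(u[j{\leftarrow}z'])$$
whenever $z<z'$ are consecutive elements satisfying $C_j(u,\cdot)$. Consecutiveness uses the third extra variable.

The first requirement checks the first visit to each cell. The second checks all other visits, because two leaves of a tree are consecutive exactly when they are the last leaf of some node and the first leaf of its next sibling. ∎

A *padded word* is a map $w:[b^m]\to\{\mathtt0,\mathtt1,\#\}\cup R$. Let $w^\circ$ be the word obtained by deleting every $\#$. We regard $w$ as an ordered structure on $[b]$ with four $m$-ary relations. The Boolean relations $I_{\mathtt0},I_{\mathtt1},I_{\mathcal X}$ mark the positions holding $\mathtt0$, $\mathtt1$ and a semiring value. The weighted relation $U$ equals $w(t)$ on $I_{\mathcal X}$ and $0$ elsewhere.

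**Proposition 10.** *For every SRTM $M$ and every $m\ge1$ there is $\Psi\in\mathrm{wESO}[\mathcal R](m+3,m+1)$ with the following property. If all runs of $M$ on $w^\circ$ have length at most $T$, and $|w^\circ|+T<b^m$, then $[\![\Psi]\!](w)=\|M\|(w^\circ)$.*

*Proof.* Let $c(t)$ be the number of positions before $t$ that do not hold $\#$. This is a walk whose increments are given by small formulas.

Define $\mathrm{in}(q)=\sigma$ by the Boolean formula $c_*I_\sigma$ for $\sigma\in\{\mathtt0,\mathtt1,\mathcal X\}$, and put $\mathrm{in}(q)=\sqcup$ if none of these holds. Put $V=c_*U$. Exactly one position $t$ with $w(t)\ne\#$ has $c(t)=q$ if $q<|w^\circ|$, and none does otherwise. So $(\mathrm{in}(q),V(q))$ is the initial content of cell $q$ for $0\le q<b^m$.

A cell with index in $\{-T,\dots,-1\}$ has residue at least $b^m-T>|w^\circ|$, where these formulas give $(\sqcup,0)$. Thus the formulas, applied to residues, describe every reachable cell correctly.

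For each state and tuple of scanned symbols at which $M$ halts, add a transition of weight $1$ that changes nothing. Let $\delta$ be the resulting set of transitions. The runs of length exactly $b^m$ now correspond bijectively to the maximal runs of $M$, with the same weights.

Our relation variables $\bar X$ are an $m$-ary $Z_\tau$ for each $\tau\in\delta$, the presentation of $c$, and the presentation of one walk for each tape. Let $\beta$ say the following.

1. For each $t$, exactly one $Z_\tau(t)$ holds. Call this transition $\tau_t$.
2. The transition $\tau_0$ starts in the initial state, and each $\tau_{t+1}$ starts in the state in which $\tau_t$ ends.
3. The presentation of $c$ is correct, and the walk of each tape has the increments prescribed by the $\tau_t$.
4. Each tape satisfies the condition of Lemma 9(c), with $\mathrm{rd}(t)$ and $\mathrm{wr}(t)$ taken from $\tau_t$. The initial content is $\mathrm{in}$ for the input tape and blank for the others.

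By Lemma 9, $\beta$ is small. Conditions 2 and 4 say exactly that $\tau_0,\tau_1,\dots$ is a run on $w^\circ$, and this sequence determines all the other relations. So the interpretations of $\bar X$ satisfying $\beta$ correspond bijectively to the runs.

Let $p$ be the walk of the input tape. Let $\lambda_\tau(u)$ be the label of $\tau$ if that is a constant, and $(p^*V)(u)$ if it is $\mathcal X$. Put
$$\Psi={\textstyle\bigoplus}\bar X\,\Bigl(\beta\otimes{\textstyle\bigotimes}u_{m-1}\cdots{\textstyle\bigotimes}u_0\ \bigoplus_{\tau\in\delta}\bigl(Z_\tau(u)\otimes\lambda_\tau(u)\bigr)\Bigr).$$
The product runs through the times in increasing order, so it is the weight of the encoded run. No commutativity is used. ∎

#### Step 2: several digits in one variable

Fix $L\ge2$. For $n\ge2^L$, put $b=\lfloor n^{1/L}\rfloor$ and $B=b^L$.

**Lemma 11.** *There is a three-variable Boolean sentence $\mathrm{Dig}$, in unary and binary relation variables, that has exactly one satisfying interpretation on each $[n]$ with $n\ge2^L$. Under this interpretation, three-variable formulas define "$x<B$", "$y=x+B$", and, for each $i<L$, "$z$ is digit $i$ of $x$ in base $b$".*

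*Proof.* A unary relation specifies an initial segment $[b']$ with $2\le b'<n$. For each base $c\in\{b',b'+1\}$, use binary relations $D_0^c,\dots,D_{L-1}^c$ for the last $L$ digits of the elements of $[n]$. Require that $D_i^c(0,z)$ holds just for $z=0$, and that
$$\forall x\forall y\,\Bigl(y=x+1\to\forall z\,\bigl(D_i^c(y,z)\leftrightarrow\exists y\,(D_i^c(x,y)\wedge\kappa_i)\bigr)\Bigr).$$
Here $\kappa_i$ says that $z=(y+1)\bmod c$ if all digits of $x$ below position $i$ are $c-1$, and that $z=y$ otherwise. It is a Boolean combination of three-variable formulas. The axioms determine the $D_i^c$ by induction on $x$.

We have $c^L\le n$ exactly when some element has all $L$ digits equal to $c-1$. Requiring this for $b'$ and denying it for $b'+1$ forces $b'=b$. Then $x<B$ holds exactly when no $y<x$ has all $L$ base-$b$ digits equal to $b-1$.

Finally, "$y=x+B$" is the unique binary relation $H$ satisfying
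$$H(x,y)\leftrightarrow(x=0\wedge y=B)\vee(x>0\wedge y>0\wedge H(x-1,y-1)).$$
Here "$y=B$" means that $y$ is the least element not below $B$. The last atom is written with two reassignments. ∎

Let $k\ge2$ and $K=kL$. We view $\bar x=(x_1,\dots,x_k)\in[B]^k$ as a row of $K$ *slots*, numbered $K-1,\dots,0$, which hold the base-$b$ digits of $x_1,\dots,x_k$ in turn. Slot $K-1$ is scratch space. All formulas below use only the variables $x_1,\dots,x_k,y$, and may use the relations of Lemma 11.

An instruction "copy slot $j$ to slot $i$" or "set slot $i$ to $0$" changes a single $x_h$. Its new value is the unique $y<B$ satisfying a conjunction of digit comparisons. Each comparison has at most two free variables and can be written with three. Since $k+1\ge3$, each instruction can be applied to a formula by reassignment.

It follows that we can perform any *rearrangement*. By this we mean filling slots $r-1,\dots,0$, where $r\le K-1$, with the old contents of prescribed slots below $K-1$, with repetitions allowed, and clearing all other slots. To do so, first use swaps through the scratch slot to move each required content to one of its destinations. Then copy it to its other destinations, and clear the remaining slots.

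A formula $\theta(\bar x)$ *represents* an $r$-ary relation $S$ on $[b]$ if it has the value $S(v_{r-1},\dots,v_0)$ whenever the slots hold $0,\dots,0,v_{r-1},\dots,v_0$. If $S$ is Boolean, we require $\theta$ to be Boolean.

**Lemma 12.** *Let $\Psi\in\mathrm{wESO}[\mathcal R](K-1,K-1)$ have a vocabulary of arity at most $K-1$, and let $n_0\ge2^L$. Suppose that, in every ordered $\mu$-structure $\mathfrak A$ of size $n\ge n_0$, fixed formulas represent the relations of a structure $\mathfrak A'$ on $[b]$ in that vocabulary. Then some sentence of $\mathrm{wESO}[\mathcal R](k+1,k)$ has the value $[\![\Psi]\!](\mathfrak A')$ on all these $\mathfrak A$.*

*Proof.* Write $\Psi=\bigoplus\bar X\,\psi$. Replace each $r$-ary variable $X$ by a $k$-ary variable $\hat X$. Let $\mathrm{Supp}$ say that each $\hat X$ contains only tuples from $[B]^k$ whose slots $K-1,\dots,r$ are zero. Under this condition, the interpretations of $\hat X$ correspond bijectively to those of $X$, and $\hat X(\bar x)$ represents $X$.

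Give each first-order variable of $\psi$ its own slot below $K-1$. By induction, we translate each subformula $\varphi$ into a formula $\hat\varphi(\bar x)$. On $[B]^k$, its value will be the value of $\varphi$ under the assignment stored in the slots.

Equality and order atoms become digit comparisons. Any other atom becomes a rearrangement followed by the representing formula. Constants and connectives are unchanged.

For a quantifier, suppose that the slot of its variable $u$ lies in $x_h$. Let $\gamma(x_h,y)$ say that $y<B$ and that $y$ agrees with $x_h$ outside that slot. Put $\varphi'=\bigoplus x_h\,(x_h=y\otimes\hat\varphi)$, and translate
$${\textstyle\bigoplus}u\,\varphi\ \mapsto\ {\textstyle\bigoplus}y\,(\gamma\otimes\varphi'),\qquad {\textstyle\bigotimes}u\,\varphi\ \mapsto\ {\textstyle\bigotimes}y\,\bigl(\neg\gamma\oplus(\gamma\otimes\varphi')\bigr).$$
The quantifier $\exists u$ is treated like the sum, with $\exists$ and $\wedge$. The elements $y$ satisfying $\gamma$ correspond, in increasing order, to the $b$ values of $u$. All other $y$ contribute neutral elements. So the translation is correct also when $\mathcal R$ is not commutative.

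The required sentence is the sum, over the relations of $\mathrm{Dig}$ and the $\hat X$, of
$$(\mathrm{Dig}\wedge\mathrm{Supp})\otimes{\textstyle\bigoplus}x_1\cdots{\textstyle\bigoplus}x_k\,(\bar x=\bar0\otimes\hat\psi).\qquad∎$$

#### Step 3: completing the proof

Let $\mu=\{S_1,\dots,S_s\}$, and let $T=O(n^{k-\varepsilon})$ bound the running time of $M$. Choose $L>k+4$ with $(k+4)/L<\varepsilon$, and put
$$\ell=L-k-4,\qquad m=kL-4=1+\ell+(k-1)(L+1),\qquad N=b^\ell n^{k-1}.$$
Then $N=\Theta(n^{k-(k+4)/L})$ and $B\le n<(b+1)^L$. Hence there is $n_0\ge2^L$ such that, for $n\ge n_0$,
$$T<N,\qquad n\le2B,\qquad b\ge s+2.$$
In particular $n\le b^{L+1}$, and so $N\le b^{m-1}$.

*The padded word.* Let $\mathfrak A$ have size $n\ge n_0$. Split the $m$ digits of an address $t$, from the most significant end, into fields $g,a_1,\dots,a_k$. The field $g$ has one digit, $a_1$ has $\ell$ digits, and each of $a_2,\dots,a_k$ has $L+1$ digits. Put $\rho=\sum_ha_hn^{k-h}$.

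If $g\le s$, all $a_h<n$, and block $g$ of $\mathrm{enc}(\mathfrak A)$ has an entry with index $\rho$, counting from $0$, let $w(t)$ be that entry. Otherwise let $w(t)=\#$.

Then $w^\circ$ is $\mathrm{enc}(\mathfrak A)$ with each block cut off after $N$ entries. The two initial tapes agree on all cells with index below $N$. Since $T<N$, the machine has the same runs and weights on both. Moreover,
$$|w^\circ|+T<(s+2)N\le b^m.$$
So the sentence $\Psi$ of Proposition 10 has the value $\|M\|(\mathrm{enc}(\mathfrak A))$ on $w$. It has $m+3=K-1$ variables.

*Representing the padded word.* For $h\ge2$, write $a_h=e_hB+a_h'$ with $a_h'<B$. Rearrange the slots so that $x_h=a_h'$ for $h\ge2$, while $x_1$ holds $g,e_2,\dots,e_k,a_1$ in its lowest $k+\ell=L-4$ digits.

Unless $g\le s$ and all $e_h\in\{0,1\}$, we have $w(t)=\#$. Distinguish the finitely many remaining values of $(g,e_2,\dots,e_k)$. In each case, clear these digits, and reassign $x_h$ to $x_h+B$ for every $h$ with $e_h=1$. If that element does not exist, reassignment gives $0$ or false, as is required for $\#$. Otherwise we now have $\bar x=(a_1,\dots,a_k)$, and the entry is read as follows.

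- In block $0$, it is $\mathtt0$ if $x_1=\dots=x_{k-1}=0$, it is $\mathtt1$ if $\bar x=(0,\dots,0,1,0)$, and it is absent otherwise.
- If $S_g$ has arity $r\le k$, it exists exactly when $x_1=\dots=x_{k-r}=0$, and is then $S_g(x_{k-r+1},\dots,x_k)$.
- If $S_g$ has arity $k+1$, it is $S_g(y,x_1,\dots,x_k)$ with $y$ set to $0$.

This gives formulas representing $I_{\mathtt0},I_{\mathtt1},I_{\mathcal X}$ and $U$. By Lemma 12, there is a sentence $\bigoplus\bar X\,\varphi$ in $\mathrm{wESO}[\mathcal R](k+1,k)$ that is correct for all $n\ge n_0$.

*Small structures.* For $n<n_0$ there are finitely many choices of $n$ and of the Boolean relations. For each choice, the output of $M$ is a fixed finite sum of products of constants and entries $W(\bar a)$. Each element is definable with two variables, and all arities are at most $k+1$. So $k+1$ variables suffice to recognize the choice and to name each entry.

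Hence a weighted first-order sentence $\varphi_0$ with $k+1$ variables is correct for $n<n_0$. Let $\alpha$ say that the universe has at least $n_0$ elements, and let $\zeta$ say that all of $\bar X$ are empty. Then
$$\Phi={\textstyle\bigoplus}\bar X\,\bigl((\alpha\otimes\varphi)\oplus((\neg\alpha\wedge\zeta)\otimes\varphi_0)\bigr)$$
is correct for all $n$. This proves Theorem 5. ∎

### A.2 Proof of Theorem 6

We use the standard fact that a field that is finitely generated as a ring is finite. Consequently, every nonzero finitely generated commutative ring maps onto a finite field. The next lemma is also known, and we include its short proof.

**Lemma 13.** *A commutative semiring that is not a ring has a homomorphism onto $\mathbb B$. Hence every finitely generated commutative semiring maps onto $\mathbb B$ or onto a finite field.*

*Proof.* Let $S$ not be a ring. Its additively invertible elements form a proper ideal that is closed under summands. By Zorn's lemma, there is an ideal $I$ that is maximal with these properties.

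For $a\notin I$, the summands of elements of $I+Sa$ form a larger ideal closed under summands, so $1$ is one of them. If $a,a'\notin I$, multiplying the two resulting equations shows that $1$ is a summand of an element of $I+Saa'$. Thus $aa'\notin I$. It follows that the characteristic function of $S\setminus I$ is a homomorphism onto $\mathbb B$. ∎

*The functions.* Let $E$ be the input relation, and put $h=\min(n,2^{\lceil\sqrt{\log n}\rceil})$. Then $h=n^{o(1)}$, but $h$ grows faster than every power of $\log n$. The first $N=hn^k$ bits of $\mathrm{enc}(E)$ describe the tuples $(a_0,\dots,a_k)$ with $a_0<h$.

Let $f_1=1$ exactly when
$$E(a_0,\dots,a_{k-1},2c)\leftrightarrow E(a_0,\dots,a_{k-1},2c+1)\tag{2}$$
holds for all $a_0<h$, all $a_1,\dots,a_{k-1}$, and all $c$ with $2c+1<n$. Let $f_2=1$ exactly when an odd number of the first $N$ bits are $\mathtt1$.

A deterministic one-tape machine decides either condition by scanning block $0$ and these $N$ bits, carrying counters of $O(\log n)$ bits on a second track. This takes time $N(\log n)^{O(1)}=n^{k+o(1)}$. Its transitions have weight $1$, except for a final transition of weight $0$ on rejection.

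*Part 1.* Suppose that $\bigoplus\bar X\,\varphi$ has $k+1$ variables and defines $f_1$. Apply Lemma 13 to the subsemiring generated by its constants. Replacing the constants by their images, we may assume that the semiring is $\mathbb B$ or a finite field. Call it $F$.

Call a tuple of any length *odd* if it has exactly $k+1$ distinct entries and the sum of these distinct entries is odd. Bob holds the entries of $E$ and $\bar X$ at odd tuples, and Alice holds all others. Likewise, an assignment to the $k+1$ variables belongs to Bob if it is odd, and to Alice otherwise.

The two players can evaluate $\varphi$ deterministically with $O(n^k)$ bits of communication. First, Alice announces all entries at tuples with at most $k$ distinct elements. There are $O(n^k)$ of these. Under any assignment, an atom refers either to an announced entry or to a tuple containing all $k+1$ distinct values of that assignment. So each player can evaluate all atoms under the assignments that belong to that player.

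The players maintain this knowledge while proceeding through the subformulas. Connectives need no communication. For a subformula $Qx\,\psi$, consider each of the $n^k$ assignments to the other variables. Each player announces the sum, product or disjunction of $\psi$ over those values of $x$ that give an assignment belonging to that player. Since $F$ is finite, this takes $O(n^k)$ bits in total. Since $F$ is commutative, it determines all values of $Qx\,\psi$.

Thus there are at most $2^{Cn^k}$ transcripts, for a constant $C$. The pairs of inputs producing a transcript $\tau$ form a rectangle $\mathcal A_\tau\times\mathcal B_\tau$, on which $\varphi$ has a constant value $v_\tau$.

Among the pairs of tuples in (2), keep those in which both tuples have $k+1$ distinct entries. There are $N'=(\tfrac12-o(1))hn^k$ such pairs, and each contains exactly one odd tuple. Set all other entries of $E$ to false. Then $E$ is described by Alice's string $\xi\in\{0,1\}^{N'}$ and Bob's string $\eta\in\{0,1\}^{N'}$, and $f_1=1$ exactly when $\xi=\eta$.

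Let $a_\tau(\xi)\in F$ be the image of the number of choices of Alice's part of $\bar X$ that lie, together with $\xi$, in $\mathcal A_\tau$. Define $b_\tau(\eta)$ likewise. Then
$$f_1(\xi,\eta)=\sum_\tau v_\tau\,a_\tau(\xi)\,b_\tau(\eta).$$
So the identity matrix of order $2^{N'}$ is a sum of at most $2^{Cn^k}$ products of a column and a row. Over a field, at least $2^{N'}$ such terms are needed, by rank. Over $\mathbb B$ the same bound holds, since a term covering two diagonal entries also covers an off-diagonal one. Hence $N'\le Cn^k$, which contradicts $h\to\infty$.

*Part 2.* Suppose that $\bigoplus\bar X\,\varphi$ defines $f_2$, with all of $\bar X$ of arity at most $k$. By Lemma 13, we may assume that the semiring is $\mathbb B$. Set all but the first $N$ bits of $E$ to false.

For each of the $2^{O(n^k)}$ interpretations of $\bar X$, the formula $\varphi$ gives a Boolean circuit of constant depth and size $n^{O(1)}$. The disjunction of these circuits is parity. One of them therefore accepts at least a $2^{-O(n^k)}$ fraction of all inputs, and it accepts only inputs of odd parity. It agrees with parity on a fraction at least $\frac12+2^{-O(n^k)}$ of the inputs.

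Håstad [11] proved that, for fixed $d$, an unbounded fan-in circuit of depth $d$ and size $S$ has correlation at most $2^{-\Omega(N/(\log S)^{d-1})}$ with the parity of $N$ bits. It follows that $h\le(\log n)^{O(1)}$, a contradiction. ∎

### A.3 Proof of Theorem 8

We identify a natural number with the corresponding sum of ones in a semiring. The first lemma uses Cai–Fürer–Immerman graphs [6] modulo a prime, as in [9], and a bijection argument in the style of [12].

**Lemma 14.** *Let $S$ be a commutative semiring. If a $\mathrm{wESO}[S]$ sentence without $<$ defines the characteristic function of $\mathcal Q$, then every prime has a multiplicative inverse in $S$.*

*Proof.* Let the sentence be $\bigoplus\bar X\,\varphi$, and let $v\ge2$ bound its number of variables and all its arities. Fix a prime $p$ and an even $d>v$.

*Two graphs.* Consider pairs $(i,f)$ with $i\in[d]$ and $f:[d]\setminus\{i\}\to\mathbb Z/p\mathbb Z$. We call $i$ the *fibre* of the pair. Two pairs $(i,f)$ and $(j,f')$ are adjacent if $i\ne j$ and $f(j)+f'(i)=0$.

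For $c\in\{0,1\}$, the graph $G_c$ consists of the pairs for which $\sum_jf(j)$ equals $c$ if $i=0$, and equals $0$ otherwise. Add the same set of isolated vertices to both graphs, large enough to meet the logarithmic bound in the definition of $\mathcal Q$.

Each fibre is an independent set. The pairs $(i,0)$ form a $d$-clique in $G_0$, and those with $i\ne0$ form a $(d-1)$-clique in $G_1$. A $d$-clique $\{(i,f_i)\}$ in $G_1$ is impossible, because $\sum_{i\ne j}f_i(j)$ would equal both $0$ and $1$. Thus $G_0\in\mathcal Q$ and $G_1\notin\mathcal Q$.

*Their symmetries.* Let $\gamma$ be a $d\times d$ matrix over $\mathbb Z/p\mathbb Z$ with $\gamma_{ii}=0$ and $\gamma_{ji}=-\gamma_{ij}$. It acts on pairs by $(i,f)\mapsto(i,f+\gamma_{i,\cdot})$, and fixes the added vertices. These maps commute and preserve adjacency. The matrices with all row sums zero form a $p$-group $\Gamma$, which acts by automorphisms on both graphs.

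Let $\eta^{ij}$ have entry $1$ at $(i,j)$, entry $-1$ at $(j,i)$ and zeros elsewhere, and let $\eta^{ii}=0$. Then $\eta^{0j}$ maps $G_0$ without fibre $j$ isomorphically onto $G_1$ without fibre $j$.

A tuple $\bar a$ of at most $v$ vertices of $G_0$ avoids some fibre $j$. Write $\bar a\sim\bar a'$ if $\bar a'$ lies in the $\Gamma$-orbit of $\eta^{0j}\bar a$. This does not depend on $j$. Indeed, if $\bar a$ also avoids fibre $j'$, then $\eta^{jj'}$ fixes $\bar a$, and $\eta^{0j}+\eta^{jj'}-\eta^{0j'}\in\Gamma$.

Since $\eta^{0j}$ preserves fibres and commutes with $\Gamma$, the relation $\sim$ induces a size-preserving bijection between the $\Gamma$-orbits on $r$-tuples of the two graphs, for every $r\le v$. It preserves equality and adjacency. It is also compatible with deleting, permuting and repeating coordinates.

Suppose that $\bar a\sim\bar a'$ have length $r<v$, and let $O$ be an orbit of $(r+1)$-tuples. The number of vertices $z$ with $(\bar a,z)\in O$ is $|O|/|\Gamma\bar a|$ if $O$ projects onto $\Gamma\bar a$, and is $0$ otherwise. The corresponding number for $\bar a'$ is the same. Hence there is a bijection $z\mapsto z'$ between the vertex sets such that
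$$(\bar a,z)\sim(\bar a',z')\quad\text{for all }z.\tag{3}$$

*Comparing the values.* The bijection of orbits gives a bijection between the $\Gamma$-invariant interpretations of $\bar X$ on $G_0$ and on $G_1$. Under corresponding interpretations, every subformula of $\varphi$ has equal values at $\sim$-related assignments to its free variables. This follows by induction, using (3) and commutativity for the quantifiers. So the invariant interpretations contribute the same sum $g\in S$ on both graphs.

The other interpretations fall into $\Gamma$-orbits whose sizes are divisible by $p$, and $\varphi$ is constant on each orbit. Thus there are $h_0,h_1\in S$ with
$$1=g+ph_0,\qquad0=g+ph_1.$$
Put $h=g+(p-1)h_1$. Then $h_1+h=0$, and so $g=g+ph_1+ph=ph$. Therefore $1=p(h+h_0)$. ∎

Kepka and Korbelář [14] ask whether finitely generated additively divisible commutative semirings are idempotent. We need only the case with a unit, and prove it directly. Bounded elements and monoids of exponents, which we use, also appear in work on parasemifields; see [13].

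**Lemma 15.** *A finitely generated commutative semiring $S$ in which every prime has a multiplicative inverse is idempotent.*

*Proof.* Let $s_1,\dots,s_r$ generate $S$, and write $s^e=\prod_is_i^{e_i}$ for $e\in\mathbb N^r$. Put
$$S_0=\{x\in S: x+y=j\text{ for some }y\in S\text{ and some integer }j\ge1\}.$$
This is a subsemiring closed under summands. It contains the inverse of each prime $p$, because $p$ copies of that inverse add up to $1$.

Suppose that the ring of differences of $S_0$ is nonzero. Dividing by a maximal ideal gives a homomorphism $\chi$ from $S_0$ to a field $F$. The set
$$H=\{e\in\mathbb N^r: s^e\in S_0\text{ and }\chi(s^e)\ne0\}$$
is a submonoid of $\mathbb N^r$. The monoid homomorphism $e\mapsto\chi(s^e)$ from $H$ to $F^\times$ extends to the subgroup $H-H$ of $\mathbb Z^r$. That subgroup is finitely generated, so its image generates a finitely generated subring $D$ of $F$.

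Every element of $S_0$ is a sum of monomials $s^e$, and these lie in $S_0$ because they are summands. Hence $\chi(S_0)\subseteq D$, and every prime is invertible in $D$. This is impossible, since $D$ maps onto a finite field.

The ring of differences is therefore zero, which means that $1+z=z$ for some $z\in S_0$. Choose $y\in S$ and an integer $j\ge1$ with $z+y=j$. Then $j+1=j$ in $S$, and hence $2j=j$. As a product of primes, $j$ is invertible, so $2=1$. ∎

*Proof of Theorem 8.* For 1 ⇒ 2, we argue as in [3, Remark 13]. Every sentence without $<$ defines a function in $\mathrm{NP}_\infty(\mathcal R)$. Conversely, let $M$ compute $f$ on every ordering, and let $\bigoplus\bar X\,\varphi$ be given by Theorem 5.

Replace $<$ by a binary relation variable $Y$, multiply $\varphi$ by the three-variable sentence saying that $Y$ is a linear order, and sum over $Y$. By commutativity, product quantifiers do not depend on the order of their factors, so each linear order contributes $f(\mathfrak A)$. By idempotence, the total is $n!\cdot f(\mathfrak A)=f(\mathfrak A)$. Since $k\ge2$, the bounds on variables and arity are unchanged. This also proves the last assertion of the theorem.

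The implication 2 ⇒ 3 holds because $\mathcal Q$ is closed under isomorphism and decidable in deterministic polynomial time.

For 3 ⇒ 1, let $S$ be the subsemiring generated by the constants of the sentence. By Lemma 14, every prime is invertible in $S$. By Lemma 15, $1+1=1$ holds in $S$, and hence in $\mathcal R$. ∎
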